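# Order-Independent Gradual Contraction and Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualitative theories of iterated belief change work with plausibility orders, whereas Spohn's theory works with numerical ranks. We show that, for gradual contraction, the numbers follow from qualitative postulates. We study weak decrement operators, which reach an AGM contraction by repeating a step. The signature is infinite, belief sets are consistent and finitely axiomatisable, and the results concern inputs that are believed when they are decremented. An operator is order independent if further inputs, in any order, never save a belief. We classify the order-independent operators that satisfy the Darwiche–Pearl-style postulates. Each state carries a unique stack of integer rankings, and a step either changes no rank or lowers the counter-models in one stratum by exactly one. If the independence postulate replaces the Darwiche–Pearl-style postulates, there is a single ranking function. Every step then lowers all counter-models by one, except that an input axiomatising the whole belief set may be idle. Among one-step contractions, only natural contraction remains. The classification fails over finite signatures.

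## 1 Introduction

The AGM theory [1] describes a single change of belief by qualitative postulates. Darwiche and Pearl (DP) [6] extended it to iterated revision, and corresponding postulates are known for iterated contraction [5,12]. These postulates constrain how a plausibility order changes, but they are far from determining the change. Spohn's ranking functions [17] do provide a definite dynamics, by assigning numbers to worlds and adding to them. What justifies the numbers and their addition is a long-standing question, which is still raised in recent work on contraction [4].

The main answer so far is due to Hild and Spohn [8]. They recover a real-valued ranking function, up to a multiplicative constant, from its iterated contractions. Their laws include a restricted form of commutativity and a law of path independence. They then apply the theory of difference measurement, which needs an Archimedean condition and a richness condition on the agent's comparisons.

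Sauerwald and Beierle [15] introduced weak decrement operators, a counterpart for contraction of improvement operators [11]. Such an operator may need several repetitions of an input before the belief is given up. Their aim was a formal account of gradual forgetting, and they proposed the study of subclasses as a next step. Their postulates leave open how much a single step achieves, and how steps with different inputs accumulate.

We answer both questions for operators whose results do not depend on the order of the inputs. Commutativity has been studied for improvement operators by Schwind and Konieczny [16], who construct such operators from belief merging. For AGM contraction it fails. For instance, full meet contraction of $Cn(p\wedge q)$ by $p\wedge q$ and then by $p$ leaves only tautologies, while the opposite order leaves $p\to q$. Gradual contraction can be commutative, and it turns out that order independence then forces the agent to count. The integers, their addition and a common step size are all conclusions. No richness condition is placed on the agent's comparisons; we use instead that the language always has a further atom.

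Our main contributions are the following. They assume an infinite signature and consistent, finitely axiomatisable belief sets, and they concern believed inputs.

- A representation theorem for all order-independent weak decrement operators with the DP-style postulates. They are exactly the *stratified counters*, and the representation is unique (Theorem 1).
- A derivation of ranking functions, on an absolute scale, from the AGM-style postulates, order independence and the independence postulate. Each step is the unit shift, with one possible exceptional input per state (Theorem 2).
- Characterisations of natural contraction and of full meet contraction (Corollaries 1 and 2).

Section 2 gives the background. Section 3 introduces order independence and presents the classification, and Section 4 derives ranking functions. Section 5 treats specific operators and finite signatures, and Section 6 concludes. All proofs are in the appendix.

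## 2 Background

Let $\mathcal L$ be the propositional language over a signature $\Sigma$, and let $\Omega$ be its set of worlds. We write $[\alpha]$ for the set of models of $\alpha$ and call such a set a *proposition*. Except in Section 5.2, $\Sigma$ is infinite. Hence every non-empty proposition splits into two non-empty propositions.

### 2.1 Epistemic States and Belief Changes

An epistemic state $\Psi$ has a deductively closed belief set $\mathrm{Bel}(\Psi)$ with set of models $[\Psi]$. We write $\Psi\models\gamma$ for $\gamma\in\mathrm{Bel}(\Psi)$. As in [10], beliefs are given by a formula: **we assume throughout that $[\Psi]$ is a non-empty proposition for every state $\Psi$.** Nothing else is assumed about states.

A belief change operator $\circ$ maps a state and a formula to a state. For a finite sequence $u$ of formulas, $\Psi\circ u$ is the result of applying them from left to right.

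A formula is *live* at $\Psi$ if it is believed in $\Psi$ and is not a tautology. A sequence is live at $\Psi$ if each member is live at the state to which it is applied.

### 2.2 Weak Decrement Operators

Let $\Psi\bullet\alpha$ be the first state in $\Psi,\ \Psi\circ\alpha,\ \Psi\circ\alpha\circ\alpha,\dots$ at which $\alpha$ is not live.

**Definition 1 (Weak Decrement Operator [15]).** An operator $\circ$ is a *weak decrement operator* if it satisfies:

- (D1) $\mathrm{Bel}(\Psi\bullet\alpha)\subseteq\mathrm{Bel}(\Psi)$.
- (D2) If $\Psi\not\models\alpha$, then $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\bullet\alpha)$.
- (D3) $\Psi\bullet\alpha$ exists.
- (D4) $\mathrm{Bel}(\Psi)\subseteq Cn(\mathrm{Bel}(\Psi\bullet\alpha)\cup\{\alpha\})$.
- (D5) If $u$ and $v$ are memberwise equivalent, then $\mathrm{Bel}(\Psi\circ u)=\mathrm{Bel}(\Psi\circ v)$.
- (D6) $\mathrm{Bel}(\Psi\bullet\alpha)\cap\mathrm{Bel}(\Psi\bullet\beta)\subseteq\mathrm{Bel}(\Psi\bullet(\alpha\wedge\beta))$.
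- (D7) If $\Psi\bullet(\alpha\wedge\beta)\not\models\beta$, then $\mathrm{Bel}(\Psi\bullet(\alpha\wedge\beta))\subseteq\mathrm{Bel}(\Psi\bullet\beta)$.

Following [15], put $\beta\preceq_\Psi\gamma$ if $\mathrm{Bel}(\Psi\bullet(\beta\wedge\gamma))\subseteq\mathrm{Bel}(\Psi\bullet\beta)$. Let $\prec_\Psi$ be the strict part of this relation. Write $\gamma\lessdot_\Psi\beta$ if $\gamma\prec_\Psi\beta$ and no formula lies strictly between them. Two theories are related by $=_\alpha$ if they have the same models within $[\alpha]$.

A *decrement operator* [15] is a weak decrement operator that also satisfies:

- (D8) If $\neg\alpha\models\beta$, then $\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)=_\alpha\mathrm{Bel}(\Psi\bullet\beta)$.
- (D9) If $\alpha\models\beta$, then $\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)=_{\neg\beta}\mathrm{Bel}(\Psi\bullet\beta)$.
- (D10) If $\alpha\models\gamma$ and $\Psi\circ\alpha\bullet\beta\models\gamma$, then $\Psi\bullet\beta\models\gamma$.
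- (D11) If $\neg\alpha\models\gamma$ and $\Psi\bullet\beta\models\gamma$, then $\Psi\circ\alpha\bullet\beta\models\gamma$.
- (D12) If $\alpha\models\beta$, $\neg\alpha\models\gamma$ and $\gamma\lessdot_\Psi\beta$, then $\beta\preceq_{\Psi\circ\alpha}\gamma$.
- (D13) $\mathrm{Bel}(\Psi\circ\alpha)\subseteq\mathrm{Bel}(\Psi)$.

By **(DP)** we mean (D8)–(D11), required only when $\alpha$ is live at $\Psi$.

### 2.3 Plausibility Orders and Ranks

By (D5) we may identify an input $\alpha$ with its set of counter-models $A=[\neg\alpha]$. We write $\Psi A$ for $\Psi\circ\alpha$, and likewise $\Psi u$ and $\Psi\bullet A$. Thus $A$ is live at $\Psi$ iff it is non-empty and disjoint from $[\Psi]$.

Let $n_\Psi(A)$ be the number of steps from $\Psi$ to $\Psi\bullet A$. We say that $A$ *fires* at $\Psi$ if $n_\Psi(A)=1$. For live $A$, put $c_\Psi(A)=[\Psi\bullet A]\cap A$. A live proposition $X$ is *flat* if $c_\Psi(X)=X$, and $R_\Psi$ is the union of all flat propositions.

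The following is the usual representation of contraction, adapted to our setting.

**Proposition 1.** Let $\circ$ be a weak decrement operator.

(a) For live $A$, the set $c_\Psi(A)$ is a non-empty proposition and $[\Psi\bullet A]=[\Psi]\cup c_\Psi(A)$. If $A$ does not fire, then $[\Psi A]=[\Psi]$ and $c_{\Psi A}(A)=c_\Psi(A)$.

(b) There is a unique total preorder $\le_\Psi$ on $R_\Psi$ with $c_\Psi(A)=\min(A\cap R_\Psi,\le_\Psi)$ for all live $A$.

We call the classes of $\le_\Psi$ *levels*, and write $<_\Psi$ and $\simeq_\Psi$ as usual. In comparisons, a live proposition $X$ stands for any world of $c_\Psi(X)$. For live formulas, $\beta\preceq_\Psi\gamma$ then means $[\neg\beta]\le_\Psi[\neg\gamma]$.

A *ranking function* [17] is a map $\kappa:\Omega\to\mathbb N_0\cup\{\infty\}$ that takes the value $0$. The rank of a proposition is the least rank of its worlds. We write $1_A$ for the indicator function of $A$. If $A$ has positive rank, the *unit shift* $\kappa-1_A$ is a special case of Spohn's conditionalisation.

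## 3 Order-Independent Operators

Write $u\sqsubseteq v$ if every formula, up to equivalence, occurs in $v$ at least as often as in $u$.

**Definition 2 (Order Independence).** A weak decrement operator is *order independent* if it satisfies:

- (OI) If $u$ and $v$ are live at $\Psi$ and $u\sqsubseteq v$, then $\mathrm{Bel}(\Psi\circ v)\subseteq\mathrm{Bel}(\Psi\circ u)$.

So a belief that is lost through some decrements is also lost if they come in another order, or together with further decrements. Postulate (OI) follows from (D13) together with commutativity:

- (Comm) If $v$ is a permutation of $u$, then $\mathrm{Bel}(\Psi\circ u)=\mathrm{Bel}(\Psi\circ v)$.

Unlike (Comm), it leaves the agent free to ignore an input that she does not believe.

We now define the semantic counterpart.

**Definition 3 (Stratified Ranking).** A *stratified ranking* consists of:

- a non-empty proposition $K$ and a set $R\subseteq\Omega\setminus K$;
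- a partition of $R$ into linearly ordered *strata*;
- a map $\kappa:R\to\{1,2,\dots\}$.

Worlds of $R$ are compared first by stratum and then by $\kappa$. An *input* is a non-empty proposition $A$ disjoint from $K$. We require that, for every input $A$, the least worlds of $A\cap R$ form a non-empty proposition, and that $R$ is the union of these propositions.

The *trace* $T(A)$ is the part of $A$ in the lowest stratum that meets $A$.

The requirement on least worlds only keeps belief sets finitely axiomatisable. If the ranking depends on finitely many atoms, one can take $R=\Omega\setminus K$.

An agent may also disregard some repetitions, for example every second one. Clocks record this.

**Definition 4 (Stratified Counter).** A *clock* for a trace $T$ is a map $f_T$ from finite multisets of inputs with trace $T$ to $\{0,\dots,\min_T\kappa\}$ such that, for all such multisets $m$ and inputs $A$:

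- $f_T(\emptyset)=0$ and $f_T(m+A)-f_T(m)\in\{0,1\}$;
- $f_T(m+kA)=\min_T\kappa$ for all sufficiently large $k$.

A *stratified counter* is a stratified ranking with a clock for each trace. For a sequence $u$ of inputs, let $u|_T$ consist of its members with trace $T$, and put
$$\kappa_u(x)=\kappa(x)-\sum_{T\ni x}f_T(u|_T),\qquad K_u=K\cup\{x\in R\mid\kappa_u(x)\le 0\}.$$
The counter *represents* $\Psi$ if $[\Psi u]=K_u$ for every sequence $u$ that is live at $\Psi$, including the empty one.

A clock is *exact* if $f_T(m)=\min(|m|,\min_T\kappa)$.

**Example 1.** Table 1 shows a counter with two strata and exact clocks. The decrement by $b$ lowers $a\bar b$. It leaves $\bar a\bar b$ in place, since these worlds lie outside the trace. The decrement by $a\wedge b$ then lowers the whole lower stratum. A second decrement by $a\wedge b$ would leave the agent with the belief $a\vee b$.

| | $\Psi$ | $\Psi\circ b$ | $\Psi\circ b\circ(a\wedge b)$ |
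|---|---|---|---|
| Upper stratum, rank 2 | $\bar a\bar b$ | $\bar a\bar b$ | $\bar a\bar b$ |
| Lower stratum, rank 3 | $a\bar b$ | | |
| Lower stratum, rank 2 | $\bar ab$ | $\bar ab,\ a\bar b$ | |
| Lower stratum, rank 1 | | | $\bar ab,\ a\bar b$ |
| Models of the beliefs | $ab$ | $ab$ | $ab$ |

*Table 1. Two steps of a stratified counter.*

Our main result is that there are no other examples.

**Theorem 1 (Representation Theorem: Order-Independent Operators).** Let $\Sigma$ be infinite, and let $\circ$ be a weak decrement operator with consistent, finitely axiomatisable belief sets. The following are equivalent:

(a) $\circ$ satisfies (DP) and (OI).

(b) Every state is represented by a stratified counter.

In this case the counter of each state is unique. A live step with input $A$ preserves the strata of the worlds that remain excluded. It either changes no rank, or lowers exactly the ranks in $T(A)$, each by one.

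In particular, no live step reverses a strict preference between two worlds that remain excluded. None of the postulates in (a) mentions the size of a step.

The proof rests on two facts. First, the level of an input that is about to succeed is a barrier that no world can cross. These barriers delimit the strata. Second, all steps that move a world at all move it by the same amount. The rank of a world is the number of such steps needed to make it plausible.

Every counter occurs, even under full commutativity.

**Proposition 2.** Every stratified counter represents a state of a weak decrement operator satisfying (DP), (Comm) and (D13). It also represents a state of a weak decrement operator satisfying (OI), and (D8)–(D11) and (D13) for all inputs.

## 4 Ranking Operators

Strata and clocks allow a decrement to leave some of its counter-models untouched. The independence postulate of Jin and Thielscher [9] and Booth and Meyer [3] is meant to exclude such behaviour for revision. A similar tie-breaking condition defines the type-1 operators of [15]. We need it only for beliefs that survive the step:

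- (Ind) Let $\alpha$ be live at $\Psi$, and let $\beta,\gamma$ be live at $\Psi\circ\alpha$, with $\alpha\models\beta$ and $\neg\alpha\models\gamma$. If $\beta\preceq_\Psi\gamma$, then $\beta\prec_{\Psi\circ\alpha}\gamma$.

In the next theorem (DP) is not assumed; it is derived.

**Theorem 2 (Representation Theorem: Ranking Operators).** Let $\Sigma$ be infinite, and let $\circ$ be a weak decrement operator with consistent, finitely axiomatisable belief sets. The following are equivalent:

(a) $\circ$ satisfies (OI) and (Ind).

(b) Every state $\Psi$ is represented by a counter with at most one stratum in which all clocks are exact, except possibly the clock of the input $\Omega\setminus[\Psi]$.

In this case, extend the ranks of $\Psi$ to a ranking function $\kappa_\Psi$, by $0$ on $[\Psi]$ and by $\infty$ on the remaining worlds outside $R_\Psi$. For every live $\alpha$ with $Cn(\alpha)\neq\mathrm{Bel}(\Psi)$,
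$$\kappa_{\Psi\circ\alpha}=\kappa_\Psi-1_{[\neg\alpha]},$$
and $\kappa_\Psi([\neg\alpha])$ is the number of steps needed to give up $\alpha$.

Thus the ranks are fixed absolutely, and not only up to a factor. If $\alpha_1,\dots,\alpha_k$ is live at $\Psi$ and no $\alpha_i$ axiomatises $\mathrm{Bel}(\Psi)$, then
$$[\Psi\circ\alpha_1\circ\dots\circ\alpha_k]=\bigl\{x\ \big|\ \kappa_\Psi(x)\le|\{i\mid x\models\neg\alpha_i\}|\bigr\}.$$

The exception cannot be removed. An input that axiomatises the whole belief set separates no two excluded worlds, so (Ind) says nothing about it. By Theorem 1, such a step is either the unit shift or changes no rank.

## 5 Specific Operators

### 5.1 Natural and Full Meet Contraction

At the other extreme from Theorem 2, every level is a stratum of its own. This gives natural contraction [14], which admits the most plausible counter-models and leaves the rest of the order as it was. Both corollaries use the assumptions of Theorem 1 on the signature and the belief sets.

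**Corollary 1.** Let $\circ$ be a weak decrement operator for which every live input fires. Then $\circ$ satisfies (DP) and (OI) iff it is natural contraction on live inputs, that is, iff $c_{\Psi A}(D)=c_\Psi(D)$ whenever $A,D$ is live at $\Psi$.

So an order-independent agent with (DP) can reorder her remaining beliefs only if she sometimes hesitates.

Postulate (D12) measures a step in occupied levels rather than in ranks. This is almost incompatible with order independence.

**Corollary 2.** A decrement operator that satisfies (OI) is full meet contraction on live inputs: $[\Psi A]=[\Psi]\cup A$ for all live $A$.

### 5.2 Finite Signatures

Both theorems fail over finite signatures. Cox's derivation of probability has a similar dependence on the domain [7].

**Example 2.** Let $\Sigma$ be finite with $|\Sigma|\ge2$, and let the states be the finite-valued ranking functions, with the worlds of rank $0$ as models. A decrement with $A$ lowers the ranks in $A$ by $2$ if $|A|=1$ and by $1$ otherwise, stopping at $0$. Repeating a live input admits exactly its least worlds first, so this is a weak decrement operator. It satisfies (Comm), (D13), (DP) and (Ind). But a world of rank $3$ can overtake a world of rank $2$ in one step, with both remaining excluded. No counter allows this.

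In the finite case, a much stronger postulate gives the unit shift by a short argument:

- (Conj) If $\alpha$ and $\beta$ are live at $\Psi$, then $\mathrm{Bel}(\Psi\circ(\alpha\wedge\beta))=\mathrm{Bel}(\Psi\circ\alpha)\cap\mathrm{Bel}(\Psi\circ\beta)$.

**Proposition 3.** Let $\Sigma$ be finite. A weak decrement operator satisfies (OI) and (Conj) iff there are finite-valued ranking functions $\kappa_\Psi$ with $[\Psi]=\kappa_\Psi^{-1}(0)$ and $\kappa_{\Psi A}=\kappa_\Psi-1_A$ for all live $A$.

## 6 Discussion and Future Work

Over an infinite signature with finitely axiomatisable beliefs, we have determined how the order-independent weak decrement operators with (DP) act on believed inputs. Natural contraction and the unit shift of ranks are the two extreme cases. In general, the operator stacks integer rankings and may disregard repetitions.

Theorem 2 does not subsume the theorem of Hild and Spohn [8], which concerns one-step contraction and real-valued ranks. It shows what is gained by gradual steps: no law of path independence and no richness of the agent's comparisons has to be assumed, and the scale becomes absolute. Postulate (D3), which is part of the notion of a weak decrement, takes the place of an Archimedean condition. The form of Theorem 1 resembles the ordinal-sum decompositions of ordered semigroups [13], and the counting argument resembles the invariance of the number of moves in chip-firing games [2]. Neither result is used in the proofs.

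Three questions remain. The first is to classify the operators with (DP) and (OI) over finite signatures. The second is to treat belief sets that are not finitely axiomatisable. The third is the relation to improvement operators, raised in [15]. Under Theorem 2, a decrement by a non-exceptional belief $\alpha$ is exactly the improvement by $\neg\alpha$ that shifts ranks by one. However, commutativity alone does not fix a unit for improvements, since each formula may shift ranks by its own positive weight. It is open which qualitative postulates force commutative improvement operators to be additive.

## A Proofs

The letters $A,C,D,E,G,P,Q,X,Y,Z$ denote propositions. Subsets chosen in the proofs are non-empty propositions unless stated otherwise.

### A.1 Orders and Counters

**Proof of Proposition 1.** (a) The first statement follows from (D1), (D3) and (D4). If $A$ does not fire, then $A$ is live at $\Psi A$ and $\Psi A\bullet A=\Psi\bullet A$. Comparing the parts inside and outside $A$ gives the second statement.

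(b) Write $c=c_\Psi$. If $D\subseteq A$ and $c(A)$ meets $D$, then
$$c(D)=c(A)\cap D. \tag{1}$$
Indeed, (D7) gives $c(D)\subseteq c(A)$. For $D\ne A$, (D6) gives $c(A)\subseteq c(D)\cup c(A\setminus D)$. By (1), each $c(A)$ is flat, and so is each subset of a flat proposition.

For $x,y\in R_\Psi$, put $x\le y$ if $x\in c(D)$ for some live $D\ni y$. This relation is total: for flat $X\ni x$ and $Y\ni y$, the set $c(X\cup Y)$ includes $X$ or $Y$.

Suppose that $x\in c(D)$ and $y\in D\cap c(E)$. If $c(D\cup E)$ meets $E$, it contains $y$. So it meets $D$ in any case, and $x\in c(D\cup E)$. This proves transitivity. If also $x\in E$, then (1) gives $x\in c(E)$. Hence $c(E)=\min(E\cap R_\Psi,\le)$. The order is unique because it can be read off from the sets $c(X\cup Y)$. ∎

Every world of $R_\Psi$ thus lies in a flat subset of any proposition that contains it. We use this freely.

**Lemma 1.** For a weak decrement operator, the following are equivalent. Here $A$ ranges over the inputs live at $\Psi$.

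(i) (DP) holds.

(ii) For all $D$ live at $\Psi A$, we have $c_\Psi(D)\cap A\subseteq c_{\Psi A}(D)$ and $c_{\Psi A}(D)\setminus A\subseteq c_\Psi(D)$, and
$$c_{\Psi A}(D)=c_\Psi(D)\quad\text{if } D\subseteq A\text{ or }D\cap A=\emptyset. \tag{2}$$

(iii) $R_{\Psi A}=R_\Psi\setminus[\Psi A]$. For all $x,y\in R_{\Psi A}$ with $x\in A$ or $y\notin A$, we have that $x\le_\Psi y$ implies $x\le_{\Psi A}y$, and $x<_\Psi y$ implies $x<_{\Psi A}y$.

Moreover, (2) alone implies all of (iii) except the case $x\in A$, $y\notin A$.

*Proof.* Let $D=[\neg\beta]$, $U=[\Psi\bullet D]$ and $V=[\Psi A\bullet D]$. Postulate (D8) says that $U$ and $V$ agree outside $A$ if $D\cap A=\emptyset$. Postulate (D9) says that they agree on $D$ if $D\subseteq A$. Choosing the strongest admissible $\gamma$, postulates (D10) and (D11) say that $U\cap A\subseteq V$ and $V\setminus A\subseteq U$.

Recall that $[\Psi]\subseteq[\Psi A]\subseteq[\Psi]\cup A$. There are three cases.

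- If $D$ is live at $\Psi A$, the four conditions are those of (ii).
- If $D$ is not live at $\Psi$, then $U=[\Psi]$ and $V=[\Psi A]$, and the conditions hold.
- Otherwise $c_\Psi(A)$ meets $D$, while $U=[\Psi]\cup c_\Psi(D)$ and $V=[\Psi]\cup c_\Psi(A)$. The conditions hold by Proposition 1(b).

So (i) and (ii) are equivalent.

By (2), a proposition that is live at $\Psi A$ and lies inside or outside $A$ is flat at both states or at neither. This gives the claim about $R_{\Psi A}$. To compare $x$ and $y$, take such flat propositions $X\ni x$ and $Y\ni y$, and apply (ii) to $D=X\cup Y$. If $x$ and $y$ lie on the same side of $A$, only (2) is needed. Finally, (iii) implies (ii) by Proposition 1(b). ∎

From now on, "by (DP)" refers to these forms.

**Lemma 2.** Fix a stratified counter and a sequence $u$ of inputs. For an input $D$ disjoint from $K_u$, let $M_u(D)$ be the set of worlds of $T(D)$ at which $\kappa_u$ is least.

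(a) $K_u$ and $M_u(D)$ are propositions.

(b) As $k$ grows, $K_{uD^k}$ eventually changes, and its first new value is $K_u\cup M_u(D)$.

(c) If $D$ is disjoint from $K_{uA}$, then $M_u(D)$ and $M_{uA}(D)$ satisfy the conditions of Lemma 1(ii).

*Proof.* (a) Split $\Omega\setminus K$ into the cells generated by the inputs in question. The trace of such an input meets a cell $Z$ in $T(Z)$ or not at all. So $\kappa-\kappa_u$ is constant on $T(Z)$ and zero on the rest of $Z\cap R$. Hence $K_u\cap Z$ is obtained by taking the least worlds out of $Z$ finitely often. Also, $M_u(D)\cap Z$ is empty or consists of the least worlds of $Z$.

(b) Each repetition lowers the values on $T(D)$ uniformly by $0$ or $1$, and changes no other value. Once the clock reaches $\min_{T(D)}\kappa$, some value on $T(D)$ is non-positive.

(c) On $T(D)$, the function $\kappa_{uA}$ equals $\kappa_u$ or $\kappa_u-1_A$. ∎

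**Proof of Proposition 2.** Take as states the finite multisets $u$ of inputs, with models $K_u$. Let $u\circ\alpha=u+[\neg\alpha]$ if $[\neg\alpha]$ is an input, and $u\circ\alpha=u$ otherwise.

By Lemma 2(b), $\bullet$ is contraction with respect to a total preorder. This preorder puts $K_u$ first and orders the remaining worlds of $R$ by stratum and $\kappa_u$. So (D1)–(D7) hold. Lemma 2(c) gives (DP), and (Comm) and (D13) are immediate. The counter represents the empty multiset.

For the second operator, put $u\circ\alpha=u$ whenever $\alpha$ is not live at $u$. This changes nothing on live sequences, and (D8)–(D11) and (D13) are trivial for the other inputs. ∎

### A.2 Exchanging Inputs

In this subsection, $\circ$ is a weak decrement operator with (OI). Neither (DP) nor an infinite signature is used.

Write $\Psi\approx\Phi$ if the two states have the same live sequences and $[\Psi u]=[\Phi u]$ for all of them. All notions defined below are invariant under $\approx$. A live sequence $u$ is *quiet* at $\Psi$ if $[\Psi u]=[\Psi]$.

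For live $D$, the *brink* $\Psi\langle D\rangle$ is the state $\Psi D^{n_\Psi(D)-1}$. It is reached by a quiet sequence, and $D$ fires there.

**Lemma 3.**

(a) Subsequences of live sequences are live. If $u$ is quiet and $v\sqsubseteq u$, then $v$ is quiet.

(b) If $u$ and $v$ are live at $\Psi$ and are permutations of each other, then $\Psi u\approx\Psi v$.

(c) (Persistence) If $G$ fires at $\Psi$ and $uG$ is live at $\Psi$, then $G$ fires at $\Psi u$ and $c_\Psi(G)\subseteq c_{\Psi u}(G)$.

*Proof.* For (a), apply (OI) inductively to the prefixes of the smaller sequence. For (b), apply it in both directions to $uw$ and $vw$, by induction on $w$. For (c), apply it to $G\sqsubseteq uG$. ∎

For $A$ and $D$ live at $\Psi$, we say that $A$ *hastens* $D$ if $n_{\Psi A}(D)<n_\Psi(D)$. This includes the case $n_{\Psi A}(D)=0$, in which $D$ is not live at $\Psi A$.

**Lemma 4 (Exchange).** Let $A$ and $D$ be live at $\Psi$. Put $n=n_\Psi(D)$ and $j=n_{\Psi A}(D)$.

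(a) We have $j\le n$. If $i\le j$, and if $i<n$ or $c_\Psi(D)\cap A=\emptyset$, then $\Psi AD^i\approx\Psi D^iA$.

(b) If $A$ hastens $D$, then $j$ is the least $i$ such that $[\Psi D^iA]$ meets $D$. If also $j\ge1$, then
$$c_{\Psi A}(D)=c_{\Psi D^j}(A)\cap D\subseteq A.$$

(c) If $A$ does not hasten $D$, then $c_\Psi(D)\subseteq c_{\Psi A}(D)$ and $\Psi A\langle D\rangle\approx\Psi\langle D\rangle A$.

(d) $A$ hastens $D$ iff $[\Psi\langle D\rangle A]$ meets $D$. In particular, $A$ does not hasten $D$ if they are disjoint.

*Proof.* If $j\ge n$, then $AD^n$ is live, and (OI) gives $c_\Psi(D)\subseteq[\Psi AD^n]$. So $j=n$ and $c_\Psi(D)\subseteq c_{\Psi A}(D)$. For the indices in (a), both sequences are live, so Lemma 3(b) applies. This proves (a) and (c).

If $i\le j<n$, then $[\Psi D^i]=[\Psi]$ and $[\Psi D^iA]=[\Psi AD^i]$. This gives (b). Part (d) follows from (b), (c) and persistence. ∎

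### A.3 Strata

In this subsection and the next, we assume (DP) and (OI), and $\Sigma$ is infinite.

The first lemma shows that, if $A$ moves $Y$ relative to $X$, then repeating an input made of $X$ and a part of $Y$ prepares exactly that part for admission.

**Lemma 5 (Catching Up).** Let $A$ be live at $\Psi$. Let $X$ and $Y$ be flat at $\Psi$ and live at $\Psi A$, with $X\cap A=\emptyset$ and $Y\subseteq A$. Suppose that
$$X<_\Psi Y\text{ and }Y\le_{\Psi A}X,\qquad\text{or}\qquad X\le_\Psi Y\text{ and }Y<_{\Psi A}X.$$
Let $Y_1\subseteq Y$ and $D=X\cup Y_1$. Then there is a live sequence $D^k$ with $[\Psi D^k]\subseteq[\Psi]\cup X$ such that $A$ fires at $\Psi D^k$ and
$$c_{\Psi D^k}(A)\cap Y=Y_1.$$
In particular, $Y$ is not flat at $\Psi D^k$ if $Y_1\ne Y$. If $Y<_{\Psi A}X$, then $D^k$ is quiet.

*Proof.* Let $k=n_{\Psi A}(D)$. We have $X\subseteq c_\Psi(D)$ and $Y_1\subseteq c_{\Psi A}(D)$.

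If $Y<_{\Psi A}X$, then $A$ hastens $D$ by Lemma 4(c), so $D^k$ is quiet. Otherwise $X<_\Psi Y$, so $c_\Psi(D)=X$ is disjoint from $A$. In both cases, Lemma 4(a) gives
$$[\Psi D^kA]=[\Psi AD^k]=[\Psi A]\cup c_{\Psi A}(D).$$
This set meets $Y$ exactly in $Y_1$, whereas $[\Psi D^k]$ is disjoint from $Y$. ∎

**Lemma 6 (Barrier).** Let $G$ fire at $\Psi$, and let $uG$ be live at $\Psi$. For all $z\in R_{\Psi u}$, we have $z<_\Psi G$ iff $z<_{\Psi u}G$.

*Proof.* By persistence, it suffices to treat a single input $u=A$. Fix $g\in c_\Psi(G)\subseteq c_{\Psi A}(G)$.

Suppose that $z<_\Psi g$ and $g\le_{\Psi A}z$. By (DP), $z\notin A$ and $g\in A$. Take a flat $X\ni z$ disjoint from $A$. It is also disjoint from $G$, because $X<_\Psi G$. Apply Lemma 5 to $X$, $Y=c_\Psi(G)\cap A$ and some $Y_1\subsetneq Y$. At the resulting state, $G$ is live and $Y$ is not flat. This contradicts persistence.

Now suppose that $g\le_\Psi z$ and $z<_{\Psi A}g$. By (DP), $g\notin A$ and $z\in A$. Choose a flat $Y$ with $z\in Y\subseteq A$ that is live at $\Psi A$. Choose $Y_1\subsetneq Y$ and disjoint $X_1,X_2\subseteq c_\Psi(G)\setminus A$. Put
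$$D=X_1\cup Y_1,\qquad E=X_2\cup Y.$$
Lemma 5 gives quiet sequences $D^k$ and $E^l$. At $\Psi D^k$, the set $Y$ is not flat. At $\Psi E^l$, the input $A$ fires and $Y\subseteq c_{\Psi E^l}(A)$.

We claim that $D^kE^l$ is quiet. At each state $\Psi D^i$ with $i\le k$, we have $X_1\simeq X_2$ by persistence, and $X_1\le y$ for all $y\in Y$ by (DP). So $X_2\subseteq c_{\Psi D^i}(E)$, and this set is not included in $D$. By Lemma 4(b), none of the $k$ steps hastens $E$. This proves the claim.

By Lemma 3, $\Psi D^kE^l\approx\Psi E^lD^k$. On the left, $Y$ is not flat, by (2) and $Y\subseteq E$. On the right, $Y\subseteq c(A)$ by persistence, so $Y$ is flat. This is a contradiction. ∎

For flat $P$, put
$$L_\Psi(P)=\{x\in R_\Psi\mid x<_{\Psi\langle P\rangle}P\}.$$
By (DP), every world of $L_\Psi(P)$ is strictly below $P$ at $\Psi$.

Suppose that $A$ is live, that $P$ lies inside or outside $A$, and that $A$ does not hasten $P$. Lemmas 4(c) and 6 then give
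$$L_{\Psi A}(P)=L_\Psi(P)\setminus[\Psi A]. \tag{3}$$

A *probe* is a proper subset of a flat proposition.

**Lemma 7 (Strata).** Probes on the same level have the same set $L_\Psi$. Put $x\ll_\Psi y$ if $x\in L_\Psi(P)$ for the probes $P\simeq_\Psi y$. Then $\ll_\Psi$ is the strict part of a total preorder on $R_\Psi$, and it is included in $<_\Psi$. If $G$ fires at $\Psi$ and $g\in c_\Psi(G)$, then $x<_\Psi g$ iff $x\ll_\Psi g$.

*Proof.* Let $P$ and $Q$ be flat and disjoint. Both are flat and fire at $\Phi=\Psi\langle P\rangle\langle Q\rangle$. By (3),
$$L_\Psi(P)=\{x\mid x<_\Phi P\},\qquad L_\Psi(Q)=\{x\mid x<_\Phi Q\}.$$
So these sets are comparable. Moreover, $L_\Psi(P)\subsetneq L_\Psi(Q)$ holds iff $P$ meets $L_\Psi(Q)$, and then $P\subseteq L_\Psi(Q)$. If $P\simeq_\Psi Q$, neither proper inclusion is possible, so the sets are equal.

For arbitrary probes $P,Q$ on one level, choose disjoint flat $P',Q'$ on that level with $P'\cap P=Q'\cap Q=\emptyset$. Then $L_\Psi(P)=L_\Psi(P')=L_\Psi(Q')=L_\Psi(Q)$.

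Distinct worlds lie in disjoint probes. So the sets attached to the worlds form a chain, and $\ll_\Psi$ is proper inclusion in this chain.

For the last claim, take a probe $P\subsetneq c_\Psi(G)$. It stays inside $c(G)$ up to its brink, so Lemma 6 applies. ∎

We call the classes of this total preorder the *strata* of $\Psi$. Each is a union of levels.

**Lemma 8 (Invariance).** If $A$ is live at $\Psi$ and $x,y\in R_{\Psi A}$, then $x\ll_\Psi y$ iff $x\ll_{\Psi A}y$.

*Proof.* We may assume $x\ne y$. Choose a flat $Y\ni y$ with $x\notin Y$ that is live at $\Psi A$ and lies inside or outside $A$. Split $Y$ into $P$ and $P'$. At both states, these are probes on the level of $y$. If $A$ does not hasten $P$, then (3) proves the claim.

So assume that $A$ hastens $P$. Then $Y\subseteq A$. Put $j=n_{\Psi A}(P)\geq 1$ and $\Phi=\Psi P^{j-1}$. By Lemma 4:

- $\Phi A\approx\Psi A\langle P\rangle$, so $P$ fires at $\Phi A$;
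- $A$ fires at $\Phi P$, and $c_{\Phi P}(A)$ includes $P$ but does not contain $x$.

Apply persistence and Lemma 6, with $G=A$, between $\Phi P$ and $\Psi\langle P\rangle$. We obtain the first of the following equivalences; the second is the definition:
$$x\ll_\Psi y\iff x<_{\Phi P}P,\qquad x\ll_{\Psi A}y\iff x<_{\Phi A}P.$$
Suppose that exactly one of the two right-hand sides holds. Either one implies $x<_\Phi P$, by (DP). Choose a flat $X\ni x$ that is disjoint from $Y$ and lies inside or outside $A$.

*Case 1: $x\notin A$.* Name the inputs $A$ and $P$ as $C$ and $C'$ in such a way that $X<_{\Phi C}P$ and $P\le_{\Phi C'}X$. Under either naming, $C'$ fires at $\Phi C$ and $P\subseteq c_{\Phi C}(C')$.

Apply Lemma 5 at $\Phi$ to the input $C'$, with $D=X\cup P_1$ for some $P_1\subsetneq P$. We get a live sequence $D^k$ after which $P$ is not flat.

We have $c_\Phi(D)=c_{\Phi C}(D)=X$, and $X$ is disjoint from $C$. So $C$ does not hasten $D$, and Lemma 4(a) gives $\Phi CD^k\approx\Phi D^kC$. On the left, the steps $D^k$ admit at most $X$. Hence $C'$ is still live, and $P$ is live and flat by persistence. On the right, $P$ is not flat, by (2) and $P\subseteq C$. This is a contradiction.

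*Case 2: $x\in A$.* Since $x\notin c_{\Phi P}(A)$, we have $P<_{\Phi P}X$. So $x\ll_\Psi y$ fails.

Apply Lemma 5 at $\Phi$ to the input $P$, with $D=X\cup P$. We get a quiet sequence $D^k$ such that $P$ fires at $\Phi'=\Phi D^k$. By (DP), $x<P\le P'$ holds at $\Phi'$. By Lemma 6 with $G=P$, it also holds at $\Phi'\langle P'\rangle$. Thus $x\in L_{\Phi'}(P')$.

All inputs between $\Psi$ and $\Phi'$ are disjoint from $P'$. So (3) gives $x\in L_\Psi(P')$, that is, $x\ll_\Psi y$. This is a contradiction. ∎

### A.4 Ranks

For live $A$, let $T(A)$ be the part of $A$ in the stratum of $c_\Psi(A)$. By Lemma 8, this set does not change as long as $A$ stays live. It is a union of flat propositions, and $T(P)=P$ for flat $P$. The last claim of Lemma 7 gives:
$$\text{if a flat }P\subseteq T(A)\text{ fires at }\Psi,\text{ then }P\subseteq c_\Psi(A). \tag{4}$$

We use three further notions.

- A live input $A$ is *active* at $\Psi$ if it fires at $\Psi\langle P\rangle$ for some flat $P\subsetneq T(A)$. Otherwise it is *idle*. By persistence, an input that fires is active.
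- $A$ *acts on* $Q$ if $A$ is active and $Q\subseteq T(A)$.
- A flat $Q$ is *adapted* to $A$ if $Q\ne T(A)$ and $Q$ lies inside or outside $A$.

An adapted $Q$ is either a proper subset of $T(A)$ or disjoint from it. Subsets of an adapted proposition are adapted.

**Lemma 9.** Let $A$ be live at $\Psi$.

(a) If $A$ is active, it fires at $\Psi\langle P\rangle$ for every flat $P\subsetneq T(A)$.

(b) If $CA$ is live at $\Psi$ and $T(A)\not\subseteq C$, then $A$ is active at $\Psi$ iff it is active at $\Psi C$.

(c) If $Q$ is adapted to $A$, then $A$ hastens $Q$ iff $A$ acts on $Q$.

*Proof.* We start with an observation. Let a flat $P\subseteq T(A)$ fire at $\Phi$, let $CA$ be live at $\Phi$, and let $C\cap P=\emptyset$. By persistence and (4), $P\subseteq c_{\Phi C}(A)$. By Lemma 4(b), $C$ does not hasten $A$. So $A$ fires at $\Phi$ iff it fires at $\Phi C$.

(a) Let $P,Q\subseteq T(A)$ be flat and disjoint. By the observation, $A$ fires at $\Psi\langle P\rangle$ iff it fires at $\Psi\langle P\rangle\langle Q\rangle\approx\Psi\langle Q\rangle\langle P\rangle$, and this holds iff it fires at $\Psi\langle Q\rangle$. Any two flat proper subsets of $T(A)$ are linked by three disjoint pairs, as in Lemma 7.

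(b) Take a flat $P\subsetneq T(A)$ disjoint from $C$. Then $\Psi C\langle P\rangle\approx\Psi\langle P\rangle C$. Apply the observation at $\Psi\langle P\rangle$.

(c) By Lemma 4(d), $A$ hastens $Q$ iff, at $\Psi\langle Q\rangle$, the input $A$ fires and $c(A)$ meets $Q$. By (4), the second condition means $Q\subseteq T(A)$. Given this, the first means that $A$ is active, by (a). ∎

A flat $X$ is *ripe* at $\Psi$ if it is still flat at $\Psi\langle Q\rangle$ for every $Q\subsetneq X$. By persistence, a flat proposition that fires is ripe. For flat $Q$, let $m_\Psi(Q)$ be the least $i$ such that $Q$ is ripe at $\Psi Q^i$. Thus $m_\Psi(Q)<n_\Psi(Q)$.

Part (c) of the next lemma says that all active steps have the same size: the value $m_\Psi(Q)$ does not depend on $A$.

**Lemma 10.** Let $A$ be live at $\Psi$, and let $X\subseteq T(A)$ be flat.

(a) $X\subseteq[\Psi A]$ iff $A$ is active and $X$ is ripe.

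(b) If $A$ is idle, then $X$ is ripe at $\Psi$ iff it is ripe at $\Psi A$.

(c) Let $Q$ be adapted to $A$. Then $n_{\Psi A}(Q)=m_\Psi(Q)$ if $A$ acts on $Q$, and $n_{\Psi A}(Q)=n_\Psi(Q)$ otherwise.

*Proof.* (a) The forward direction is persistence. For the converse, take $Q\subsetneq X$ and $x\in X\setminus Q$. At $\Psi\langle Q\rangle$, the input $A$ fires and $Q\subseteq c(A)$, by Lemma 9(a) and (4). As $X$ is flat there, also $x\in c(A)$.

By (DP), a world strictly below $x$ stays strictly below $x$ under steps with $Q$. Hence $x\in c_{\Psi Q^i}(A)$ for all $i<n_\Psi(Q)$. By Lemma 4(b), none of the steps leading to the brink hastens $A$. So $A$ fires at $\Psi$. Since $x\in c_\Psi(A)$ and $X$ is flat, $X\subseteq c_\Psi(A)$.

(b) The input $A$ does not fire, and by Lemma 9(c) it hastens no $Q\subsetneq X$. So $\Psi A\langle Q\rangle\approx\Psi\langle Q\rangle A$, and (2) gives the claim.

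(c) If $A$ does not act on $Q$, use Lemma 9(c). If it does, it is active at every $\Psi Q^i$ with $i<n_\Psi(Q)$, by Lemma 9(b). Now combine Lemma 4(b) with (a). ∎

**Lemma 11.** Let $A$ be live at $\Psi$, and let $P$ be adapted to $A$ and live at $\Psi A$. Then $P$ is active at $\Psi$ iff it is active at $\Psi A$.

*Proof.* If $P$ fires at $\Psi$, it fires at both states. Otherwise $\Psi AP\approx\Psi PA$. By Lemma 9(b), $A$ is active at both $\Psi$ and $\Psi P$ or at neither.

Fix $Q\subsetneq P$. By Lemma 9(c),
$$P\text{ is active at }\Psi\iff n_{\Psi P}(Q)<n_\Psi(Q),$$
$$P\text{ is active at }\Psi A\iff n_{\Psi PA}(Q)<n_{\Psi A}(Q).$$
If $A$ does not act on $Q$, the two inequalities are the same, by Lemma 10(c). If $A$ acts on $Q$, the second one reads $m_{\Psi P}(Q)<m_\Psi(Q)$. We then distinguish two cases.

- Let $P$ be active at $\Psi$. Lemma 10(c), applied to the input $P$, gives $m_{\Psi P}(Q)<n_{\Psi P}(Q)=m_\Psi(Q)$.
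- Let $P$ be idle at $\Psi$. For each $i<n_\Psi(Q)$, it is idle at $\Psi Q^i$ by Lemma 9(b), and $\Psi PQ^i\approx\Psi Q^iP$. Lemma 10(b) gives $m_{\Psi P}(Q)=m_\Psi(Q)$. ∎

For flat $P$, let $r_\Psi(P)\ge1$ be the number of $i<n_\Psi(P)$ such that $P$ is active at $\Psi P^i$. Put $r_\Psi(P)=0$ if $P\subseteq[\Psi]$.

**Lemma 12 (Ranks).** For $x\in R_\Psi$, the number $\kappa_\Psi(x)=r_\Psi(P)$ does not depend on the flat $P\ni x$. Put $\kappa_\Psi=0$ on $[\Psi]$. If $A$ is live at $\Psi$, then on $R_\Psi$ we have
$$\kappa_{\Psi A}=\begin{cases}\kappa_\Psi-1_{T(A)}&\text{if $A$ is active at $\Psi$,}\\ \kappa_\Psi&\text{if $A$ is idle at $\Psi$.}\end{cases} \tag{5}$$

*Proof.* Let $P$ be adapted to $A$, and put $j=n_{\Psi A}(P)$. If $j=0$, then $P\subseteq[\Psi A]$, because $P$ is flat. For $i<j$, we have $\Psi AP^i\approx\Psi P^iA$. By Lemma 11, $r_{\Psi A}(P)$ is therefore the number of $i<j$ such that $P$ is active at $\Psi P^i$.

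If $A$ does not act on $P$, then $j=n_\Psi(P)$, and $r_{\Psi A}(P)=r_\Psi(P)$.

If $A$ acts on $P$, then $j=m_\Psi(P)$, so $P$ is ripe at $\Psi P^j$. By Lemma 10(a) and (b), it stays ripe during idle repetitions, and the next active repetition fires. So exactly one active step is missing, and $r_{\Psi A}(P)=r_\Psi(P)-1$.

Now let $Q\subsetneq P$, where $P$ is any flat proposition, and let $n=n_\Psi(P)$. Apply what we have shown to each step of $P^n$. This gives
$$0=r_{\Psi P^n}(Q)=r_\Psi(Q)-r_\Psi(P).$$
Two flat propositions containing $x$ have a flat intersection, so $\kappa_\Psi$ is well defined. Every $x\in R_\Psi$ lies in a proposition adapted to $A$, which yields (5). ∎

### A.5 The Representation Theorems

**Proof of Theorem 1.** *(b) to (a).* Clocks are monotone, so (OI) holds. By Lemma 2(b), $c_{\Psi u}(D)=M_u(D)$ whenever $uD$ is live. Lemmas 2(c) and 1 give (DP).

*(a) to (b).* Fix $\Psi$. Take $K=[\Psi]$ and $R=R_\Psi$, the strata of Lemma 7, and $\kappa=\kappa_\Psi$. Repeating a live $A$ and using (5) shows that $c_\Psi(A)$ consists of the worlds of least rank in $T(A)$. So these data form a stratified ranking, with traces $T(A)$.

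For live $u$, let $a_T(u)$ be the number of its active steps with trace $T$. By (5), on $R$ we have
$$\kappa_{\Psi u}=\kappa-\sum_T a_T(u)\,1_T. \tag{6}$$
The set $[\Psi u]\setminus K$ consists of the worlds of $R$ at which this function is $0$.

Let $m$ be a multiset of inputs with trace $T$. By Lemma 3(a), either all arrangements of $m$ are quiet or none is. In the first case put $f_T(m)=a_T(m)$; by (6) and Lemma 3(b), this does not depend on the arrangement. In the second case put $f_T(m)=\min_T\kappa$.

Once an input with trace $T$ fires, no input with that trace is live. So in a live sequence $v$ of such inputs, only the last step can fire. If it does, then $a_T(v)=\min_T\kappa$ by (6). Hence $f_T(v)=a_T(v)$ for all these $v$. Together with (D3), this shows that $f_T$ is a clock.

It remains to show that $a_T(u)=a_T(u|_T)$ for live $u$, where $u|_T$ is live by Lemma 3(a). By induction on the length of $u$, this reduces to the following claim.

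> Let $Cv$ be live at $\Phi$, where all members of $v$ have trace $T\ne T(C)$. Then the same steps of $v$ are active when $v$ is applied to $\Phi$ as when it is applied to $\Phi C$.

We use induction on the length of $v$. Let $v=Av'$. If $A$ fires at $\Phi$, it also fires at $\Phi C$. Then it is active at both states, and $v'$ is empty.

Otherwise $\Phi AC\approx\Phi CA$. Let $a,a'\in\{0,1\}$ indicate whether $A$ is active at $\Phi$ and at $\Phi C$. Let $b,b'$ indicate whether $C$ is active at $\Phi$ and at $\Phi A$. By (5),
$$a\,1_T+b'\,1_{T(C)}=b\,1_{T(C)}+a'\,1_T.$$
The indicator functions of two distinct non-empty sets are linearly independent, so $a=a'$. The induction hypothesis for $Cv'$ at $\Phi A$ proves the claim. By (6), the counter represents $\Psi$.

*Uniqueness.* Consider any counter that represents $\Psi$. By Lemma 2(b), $c_{\Psi u}=M_u$ for live $u$, and in particular $R=R_\Psi$.

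At the brink of a flat $P$, the counter has value $1$ on $P$. So the worlds strictly below $P$ at that state are exactly those in lower strata of the counter. Hence the strata of the counter are those of Lemma 7.

Next, let $uA$ be live, and let $P\subsetneq T(A)$ be flat at $\Psi u$. Bringing $P$ to its brink gives it value $1$ and does not affect the clock of $T(A)$. So $A$ is active at $\Psi u$ iff it advances its clock. It follows that $\kappa=\kappa_\Psi$, and that the clocks agree with ours on quiet multisets. On the other multisets they must take their maximal value, since a multiset with a smaller value is quiet.

The last two sentences of the theorem are Lemma 8 and (5). ∎

**Proof of Theorem 2.** *(b) to (a).* Theorem 1 gives (OI). In the situation of (Ind), the counter-models of $\gamma$ are live and disjoint from $A=[\neg\alpha]$. So $A\ne\Omega\setminus[\Psi]$, and its clock is exact. The step lowers the rank of $[\neg\beta]$ by one and leaves that of $[\neg\gamma]$ unchanged. This proves (Ind).

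*(a) to (b).* We first derive (DP), using only Section A.2. We need the following fact.

> (∗) Let $G$ fire at $\Phi$. If a live $C$ meets $c_\Phi(G)$ without including it, then $C$ fires at $\Phi$ and $c_\Phi(C)$ meets $G$.

Otherwise $G$ is live at $\Phi C$, and $c_\Phi(G)$ is flat there by persistence. This contradicts (Ind) for the parts of $c_\Phi(G)$ inside and outside $C$.

We now prove (2). Let $AD$ be live at $\Psi$, with $n=n_\Psi(D)$ and $j=n_{\Psi A}(D)$. If $D\cap A=\emptyset$, then $j=n$ and $\Psi AD^n\approx\Psi D^nA$, which gives (2). If $D\subseteq A$ and $j<n$, then Lemma 4(b), equation (1) and Proposition 1(a) give
$$c_{\Psi A}(D)=c_{\Psi D^j}(A)\cap D=c_{\Psi D^j}(D)=c_\Psi(D).$$

There remains the case $D\subseteq A$ and $j=n$. Put $\Phi=\Psi\langle D\rangle$ and $X=c_\Psi(D)=c_\Phi(D)$. By Lemma 4(c), $D$ fires at $\Phi A$, and $c_{\Phi A}(D)=c_{\Psi A}(D)\supseteq X$. Suppose that $Y=c_{\Phi A}(D)\setminus X$ is non-empty. Then $Y$ is flat at $\Phi A$, and it fires there by (∗). Both of the following cases are contradictory.

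- Suppose that $Y$ fires at $\Phi$. Take $Y_1\subsetneq c_\Phi(Y)$ and $C=X\cup Y_1$. Then $c_\Phi(C)=X$ is disjoint from $Y$, contrary to (∗) with $G=Y$.
- Suppose that $Y$ does not fire at $\Phi$. Then $[\Phi YA]=[\Phi AY]=[\Phi A]\cup Y$. So $c_{\Phi Y}(A)\cap D=Y$, and $c_{\Phi Y}(D)=Y$ by (1). But $X\subseteq c_{\Phi Y}(D)$ by persistence.

So (2) holds. The remaining case of Lemma 1(iii) follows from (Ind), applied to flat propositions around $x$ and $y$. Hence (DP) holds, and Theorem 1 applies.

Suppose that flat propositions $X$ and $Y$ lie in different strata, with $X$ in the lower one. Take $Y_1\subsetneq Y$. The input $X\cup Y_1$ has trace $X$, so $Y$ is live and flat after the step. This contradicts (Ind). So there is at most one stratum.

With one stratum, $T(A)=A\cap R_\Psi$. This set determines $A$, since every live proposition meets $R_\Psi$.

Let $A\neq\Omega\setminus[\Psi]$ be live. Choose a flat $X\subsetneq A$ and a flat $Y$ disjoint from $A$. At $\Phi=\Psi\langle X\rangle\langle Y\rangle$, both have rank $1$, so $X\simeq_\Phi Y$. If $A$ were idle at $\Psi$, it would be idle at $\Phi$, by Lemma 9(b). The tie would then survive the step, contrary to (Ind).

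So $A$ is active at $\Psi$. The same argument applies after each quiet repetition of $A$, so its clock is exact. The final statements of the theorem follow from (5) and $R_{\Psi A}=R_\Psi\setminus[\Psi A]$. ∎

### A.6 Specific Operators

**Proof of Corollary 1.** Assume (DP) and (OI). Every flat proposition fires, so all ranks are $1$. Hence $<_\Psi$ equals $\ll_\Psi$, which live steps preserve by Lemma 8.

Conversely, natural contraction satisfies Lemma 1(ii). For live $A_1,\dots,A_k$, it gives $[\Psi A_1\cdots A_k]=[\Psi]\cup\bigcup_i c_\Psi(A_i)$. This implies (OI). ∎

**Proof of Corollary 2.** Under $\prec_\Psi$, the formulas that are not believed lie below all live formulas. The live formulas are ordered by their levels, and tautologies are not strictly related to any formula.

Let $W=\Omega\setminus[\Psi]$ be non-empty, and put $X=c_\Psi(W)$. If a live $A=[\neg\alpha]$ meets $X$, then $\neg\alpha\lessdot_\Psi\alpha$. By (D12), $\alpha\preceq_{\Psi\circ\alpha}\neg\alpha$, which is impossible if $[\Psi A]=[\Psi]$. So at every state, each live input that meets the lowest level fires. It remains to show that $X=W$.

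Suppose not, and put $Y=c_\Psi(W\setminus X)$. This is the lowest level at $\Psi X$, so it fires there. By (5), both $X$ and $Y$ have rank $1$ at $\Psi$. So they lie in different strata.

Split $X$ into $X_1$ and $X_2$. Apply (D12) with $[\neg\alpha]=A=X_1\cup Y$, $[\neg\beta]=Y$ and $[\neg\gamma]=X_2$. Both $Y$ and $X_2$ are live at $\Psi A$, so we get $Y\le_{\Psi A}X_2$. This contradicts Lemma 8. ∎

**Proof of Proposition 3.** The unit shift satisfies (OI) and (Conj) by inspection.

For the converse, put $\kappa_\Psi(x)=n_\Psi(\{x\})$, which is $0$ exactly on $[\Psi]$. By (Conj), for live $A$,
$$[\Psi A]=[\Psi]\cup\{x\in A\mid\kappa_\Psi(x)=1\}.$$
Let $x\in A$ have rank $n$. For $i<n$, its rank at $\Psi\{x\}^i$ is $n-i$. So $x\in[\Psi\{x\}^iA]$ iff $i=n-1$. Lemma 4(d) and (b) give $\kappa_{\Psi A}(x)=n-1$.

If $x\notin A\cup[\Psi]$, then $A$ does not hasten $\{x\}$, and the rank of $x$ is unchanged. Worlds of $[\Psi]$ keep rank $0$. ∎
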